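# When an Objective Measure Guarantees Progress: A Sharp Mutation Threshold for Rank-Based Coevolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Luke and Wiegand gave conditions under which a coevolutionary algorithm has an objective measure, and so runs exactly like a traditional evolutionary algorithm. We ask when such a measure guarantees progress. Our model has one infinite population of $n$-bit strings with $n$ large, bitwise mutation at rate $\chi/n$, and no crossover. Selection is rank-based with a smooth, strictly concave curve, as in tournament selection or linear ranking. Each such method has an explicit threshold $\chi^*$, equal to $\ln(3/2)$ for binary tournaments.

Below $\chi^*$, every objective measure with a unique optimum makes all runs converge to one population, and a continuous progress measure exists. The same holds for intransitive games, provided that tournaments are played out among their entrants and one genotype wins every tournament it enters. Above $\chi^*$, there are objective measures without ties for which no continuous progress measure exists. Indeed, any continuous generational dynamics on a fixed finite set of genotypes is then reproduced, slowed down and with arbitrarily small error per step, by a subpopulation of a traditional algorithm with a static fitness function.

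## 1 INTRODUCTION

A coevolutionary algorithm (CEA) scores individuals by playing them against one another, and its population may cycle forever without improving. Luke and Wiegand (2002) sought conditions that remove this worry. They showed when the subjective ranking in a single population agrees with a fixed objective measure. In that case a CEA with non-parametric selection has the same trajectory as a traditional evolutionary algorithm (EA). They closed by asking which intransitive games, and which forms of partial mixing, still give reasonable dynamics.

This program relies on the idea that behaving like an EA is itself a guarantee of progress. We show that the guarantee holds on one side of a sharp threshold in the mutation rate and fails on the other. Suppose that a parent comes from the best fraction $m$ of the population with probability $W(m)$, where $W$ is smooth and strictly concave. The threshold is

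$$\chi^*=\ln\frac{W(m^*)}{m^*},\qquad\text{where } W'(m^*)=1. \tag{1}$$

Consider an infinite population of long bit strings, with mutation rate $\chi/n$ and no crossover.

If $\chi<\chi^*$, an objective measure with a unique optimum guarantees convergence to a single population and the existence of a progress measure (Theorem 1). Transitivity is not needed when tournaments are decided by games among their entrants. It is enough that one genotype wins every tournament it enters.

If $\chi>\chi^*$, an objective measure without ties gives neither guarantee (Theorem 3). Given any continuous dynamics on finitely many genotypes, there is a static fitness function under which a subpopulation of the EA follows that dynamics approximately, at reduced speed, for all time (Theorems 2 and 4). In particular, cycling and chaos occur in games that meet all of Luke and Wiegand's conditions.

At the customary rate $1/n$, for example, tournaments of size six or more have the guarantee, and tournaments of sizes two to five do not. The cycling also occurs in finite populations, where it lasts for a time exponential in the population size (Theorem 5).

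We first review earlier work and fix the model. We then prove the guarantee, prove the emulation theorem, and draw the consequences.

## 2 EARLIER WORK ON PROGRESS AND CYCLING

In the coevolution literature, cycling is attributed to subjective fitness, and especially to intransitivity (Cliff and Miller, 1995; Watson and Pollack, 2001). Ficici et al. (2005) showed that the selection method can also cause cycles, in games whose ranking changes with the population. Smale (1976) and Andrade et al. (2021) showed that competition equations and replicator dynamics can be arbitrarily complicated. In all of these, fitness depends on the population. In our construction it does not.

For static fitness, proportional selection with bitwise mutation and no crossover always converges, by the Perron–Frobenius theorem (Vose, 1999). Wright and Bidwell (1997) found cycles numerically using unusual mixing operators, and Wright and Agapie (2001) obtained cycles and chaos by letting the mutation rate depend on the population. Eremeev (2015) analyzed tournament selection under assumptions on how mutation moves individuals between fitness levels. We know of no earlier threshold separating convergence from cycling for rank-based selection.

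The threshold (1) is smaller than the familiar error threshold $\ln W'(0)$, above which an isolated optimum cannot be maintained (Lehre and Yao, 2012; Cerf, 2014). The expression $\ln(W(m)/m)$ occurs in Lehre and Yao's analysis of mutation-selection balance. Dang et al. (2021) showed that non-elitist selection lets a fit but sparse region coexist with a less fit but dense one. We use that effect to make room for the emulation.

Several other tools are borrowed. Intransitive comparisons can be built from transitive ones (McGarvey, 1953; Moon and Moser, 1967). We make bitwise mutation imitate the keep-or-redraw mutation of Kingman (1978), and we group genotypes into intervals of the ranking as in Rowe et al. (2005). We weight these groups by an absolute probability sequence (Kolmogorov, 1936), and we turn a flow into an iterated map with the two-register clock of Branicky (1995).

## 3 OUR MODEL

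A population is a point $x$ in the simplex $\Delta(\Omega)$ of distributions on a finite genotype set $\Omega$. One generation applies selection and then mutation:

$$\mathcal G(x)=\mathcal M(\mathcal S(x)).$$

Here $\mathcal M$ is a stochastic matrix. *Standard bit mutation* on $\Omega=\{0,1\}^n$ flips each bit independently with probability $\chi/n$. We write $\|\cdot\|$ for the $\ell_1$ norm and $\circ$ for the coordinatewise product.

**Definition 1** *A **selection curve** is a nondecreasing function $W\in C^3[0,1]$ with $W(0)=0$, $W(1)=1$, and $W''<0$ on $(0,1)$.*

Suppose that the genotypes ranked strictly above $i$ have total share $U$, and that those tied with $i$, including $i$, have total share $X$. Selection with curve $W$ is given by

$$\mathcal S(x)_i=x_i\int_0^1W'(U+\tau X)\,d\tau. \tag{2}$$

Tournaments of size $t\ge2$ have $W(m)=1-(1-m)^t$. Linear ranking with pressure $\lambda\in(1,2]$ has $W(m)=\lambda m-(\lambda-1)m^2$.

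Under complete mixing with payoff matrix $A$, genotypes are ranked by the utilities $Ax$. A function $f$ is an *objective measure* if it orders the genotypes as $Ax$ does for every $x$. The CEA is then the traditional EA on $f$. Every $f$ is an objective measure for the zero-sum game $A_{ij}=f_i-f_j$. If $f$ is injective, that game is also strongly transitive and monotone in the sense of Luke and Wiegand. To give a counterexample within their conditions, it is therefore enough to give an injective $f$.

## 4 PRELIMINARIES

An objective measure assigns values to individuals. To express progress we need a quantity that improves as the algorithm runs.

**Definition 2** *A **progress measure** for $\mathcal G$ is a continuous function $\Phi$ on $\Delta(\Omega)$ such that $\Phi(\mathcal G(x))>\Phi(x)$ whenever $\mathcal G(x)\ne x$.*

This is the usual notion of a strict Lyapunov function. It asks for very little, since $\Phi$ may depend in any continuous way on the whole population and may be tailored to the game.

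### 4.1 THE THRESHOLD

Every selection curve has a unique $m^*\in(0,1)$ with $W'(m^*)=1$. An individual at quantile $m^*$ has one offspring on average. At the mutation rate $\chi^*$ in (1), an isolated optimum maintains exactly the share $m^*$, in the limit of large $n$. At lower rates it pushes all other individuals to ranks where they cannot replace themselves. At higher rates it leaves room for a self-sustaining subpopulation.

For linear ranking, $\chi^*=\ln((1+\lambda)/2)$. For tournaments,

$$\chi^*=\ln\frac{1-t^{-t/(t-1)}}{1-t^{-1/(t-1)}}.$$

| Tournament size $t$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Threshold $\chi^*$ | 0.405 | 0.647 | 0.823 | 0.961 | 1.076 |
| Error threshold $\ln t$ | 0.693 | 1.099 | 1.386 | 1.609 | 1.792 |

## 5 GUARANTEEING A PROGRESS MEASURE

The guarantee depends on only one feature of selection.

**Definition 3** *A continuous selection operator $\mathcal S$ has a **champion** $*\in\Omega$ with curve $W$ if $\mathcal S(x)_*=W(x_*)$ and, for every $i\neq *$, the share $\mathcal S(x)_i$ is a nondecreasing function of the shares $(x_j)_{j\ne *}$.*

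**Lemma 1** *The following operators have a champion.*

*(a) Selection with any curve $W$, under an objective measure with a unique maximum.*

*(b) Selection that draws $t\ge 2$ entrants independently and returns one of them, by any randomized procedure that depends only on the entrants and returns $*$ whenever $*$ is among them. The curve is $1-(1-m)^t$.*

**Proof** In both cases the formula for $\mathcal S(x)_*$ is immediate. Let $i\ne*$. In case (a), let $F$ be the share ranked strictly below $i$. Then (2) becomes $x_i\int_0^1W'(1-F-\tau X)\,d\tau$. Both $F$ and $X$ are sums of non-champion shares, and $W'$ is nonnegative and decreasing. In case (b), $\mathcal S(x)_i$ is a polynomial with nonnegative coefficients in the non-champion shares. ∎

Case (b) is a form of partial mixing. It includes single elimination among the entrants, and a round robin scored by wins, whenever $*$ always beats every other genotype. All remaining games may be random and intransitive.

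**Lemma 2** *If $\mathcal S$ has a champion with curve $W$ and $x_*\le y_*$, then $\|\mathcal S(x)-\mathcal S(y)\|\le W'(x_*)\|x-y\|$.*

**Proof** Let $z_i=\min(x_i,y_i)$ for $i\ne*$, and give the remaining share to $z_*$. Since $x_*\le y_*$,

$$\tfrac12\|x-y\|=\sum_{i\ne*}(x_i-y_i)^+=z_*-x_*.$$

For $i\ne *$ we have $\mathcal S(z)_i\le\min(\mathcal S(x)_i,\mathcal S(y)_i)$. Also $\mathcal S(x)_*\le\mathcal S(y)_*$. Hence

$$\tfrac12\|\mathcal S(x)-\mathcal S(y)\|\le\sum_{i\ne*}\big(\mathcal S(x)_i-\mathcal S(z)_i\big)=W(z_*)-W(x_*).$$

By concavity this is at most $W'(x_*)(z_*-x_*)$. ∎

**Theorem 1** *Let $\mathcal S$ have a champion with curve $W$, and let $\mathcal M$ leave the champion unchanged with probability $c>e^{-\chi^*}$. Then $\mathcal G$ has a fixed point $\hat x$ with $\hat x_*>m^*$, and every run with $x_*>0$ converges to it geometrically. If, in addition, every genotype mutates to the champion with positive probability, then all runs converge to $\hat x$ and a progress measure exists.*

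**Proof** Since $cW(m^*)>m^*$, we can choose $\tilde m>m^*$ with $\beta=cW(\tilde m)/\tilde m>1$. Put $\gamma=W'(\tilde m)<1$. By concavity and monotonicity,

$$\mathcal G(x)_*\ge cW(x_*)\ge\beta\min(x_*,\tilde m).$$

So the closed set $\{x_*\ge\tilde m\}$ is mapped into itself, and a run outside it with $x_*>0$ enters it within $\lceil\log_\beta(\tilde m/x_*)\rceil$ generations. A stochastic matrix does not increase $\ell_1$ distances. By Lemma 2, $\mathcal G$ is therefore a contraction with factor $\gamma$ on this set. This gives $\hat x$ and the convergence.

Under the additional assumption, $\mathcal G(x)_*$ has a positive lower bound independent of $x$. The series

$$\Phi(x)=-\sum_{s\ge0}\|\mathcal G^s(x)-\hat x\|$$

then converges uniformly. So $\Phi$ is continuous, and $\Phi(\mathcal G(x))-\Phi(x)=\|x-\hat x\|$. ∎

The proof also shows how to chart a run. The champion's share grows by a factor of at least $\beta$ until it reaches $\tilde m$. After that, the change between successive generations shrinks by a factor of at least $\gamma$. Both rates depend only on $W$ and $c$.

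## 6 OBJECTIVITY IS INSUFFICIENT

A small example shows how a fixed ranking can hide a cyclic game. Take nine genotypes with fitnesses $1,\dots,9$, grouped as the faces of the dice $\{2,4,9\}$, $\{1,6,8\}$ and $\{3,5,7\}$. Let mutation keep the die and redraw the face. Each die beats the next with probability $5/9$. Under binary tournaments, the shares of the three dice therefore obey

$$p_i'=p_i\left(1+\tfrac19(p_{i+1}-p_{i-1})\right)$$

once the faces have been drawn. These are the dynamics of rock-paper-scissors.

This example uses a special mutation operator, which redraws the face in every generation, and it produces one zero-sum game. We need standard bit mutation at any rate above $\chi^*$, and we want arbitrary dynamics.

### 6.1 THREE LEMMAS

The *sign matrix* of a linear order has entry $1$ at $(\alpha,\beta)$ if $\alpha$ is above $\beta$, entry $-1$ if it is below, and zero diagonal.

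**Lemma 3** (McGarvey, 1953) *For every nonzero antisymmetric integer matrix $C$, there is a finite list of linear orders whose sign matrices sum to $2C$.*

**Proof** For each pair with $C_{\alpha\beta}>0$, list the other indices as $\gamma_1,\dots,\gamma_k$. Take $C_{\alpha\beta}$ copies of each of the orders $(\alpha,\beta,\gamma_1,\dots,\gamma_k)$ and $(\gamma_k,\dots,\gamma_1,\alpha,\beta)$. These two orders cancel on every pair except $\{\alpha,\beta\}$. ∎

**Lemma 4** *Fix $b\ge1$ and $\theta\in(0,1)$. For large $n$, a block of $\lfloor\theta n\rfloor$ bits can be given a label with $2^b$ values that is uniform when the block is uniform. Standard bit mutation keeps the label with probability $e^{-\chi\theta}$ and otherwise redraws it uniformly, up to an error in distribution that tends to zero uniformly over strings.*

**Proof** Assign the vectors of $\mathbb F_2^b$ cyclically to the positions. Let the label be the sum of the vectors at positions holding a one. This is a surjective linear map. Mutation adds a random vector whose law does not depend on the string. Each nontrivial character equals $-1$ at $\theta n/2+O(1)$ positions, so its expectation is $(1-2\chi/n)^{\theta n/2+O(1)}\to e^{-\chi\theta}$. These limits are the Fourier coefficients of the stated law. ∎

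For a finite set $J$ and a vector $a\in(0,\infty)^J$, write

$$\varphi^a(p)=\frac{a\circ p}{\langle a,p\rangle}.$$

**Lemma 5** *Let $D$ be a compact subset of the interior of $\Delta(J)$. Let $V:D\to\mathbb R^J$ be continuous with $\sum_iV_i=0$, and let $\omega>0$. There are positive integers $Q,R$ and vectors $a^{jr}$ of positive integers such that*

$$\tilde V(p)=\frac1Q\sum_{j\in J}\sum_{r=1}^Rp_j\big(\varphi^{a^{jr}}(p)-p\big)$$

*satisfies $\|\tilde V-V\|\le\omega$ on $D$.*

**Proof** Let $\mathcal K$ be the uniform closure on $D$ of the nonnegative combinations of the fields $p_j(\varphi^a(p)-p)$. For a polynomial $P$, put $\nabla^*P=p\circ\nabla P-\langle p,\nabla P\rangle p$. Then

$$\sum_ja_jp_j(\varphi^a(p)-p)=\nabla^*\langle a,p\rangle.$$

Replacing $a$ by $M\mathbf 1-a$, with $M$ large, changes the sign of the right side. Adding the two identities shows that the negative of each generator lies in $\mathcal K$. So $\mathcal K$ is a closed linear subspace.

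For any vector $b$ and small $\tau$,

$$p_j\big(\varphi^{\mathbf 1+\tau b}(p)-p\big)=\frac{\tau\,p_j\nabla^*\langle b,p\rangle}{1+\tau\langle b,p\rangle}.$$

The Taylor coefficients in $\tau$ belong to $\mathcal K$. They are nonzero multiples of $p_j\nabla^*(\langle b,p\rangle^k)$ for $k\ge1$. Powers of linear forms span the polynomials, so $p_j\nabla^*P\in\mathcal K$ for every polynomial $P$. Summing over $j$ gives $\nabla^*P\in\mathcal K$. By the product rule,

$$P\,\nabla^*p_j=\nabla^*(p_jP)-p_j\nabla^*P\in\mathcal K.$$

Now $\nabla^*p_j=p_j(\mathbf e_j-p)$, where $\mathbf e_j$ is the $j$th unit vector. Hence $V=\sum_j(V_j/p_j)\nabla^*p_j$, and the Weierstrass theorem gives $V\in\mathcal K$.

Choose a finite combination that is within $\omega$ of $V$ and has rational coefficients and rational vectors $a$. Scaling $a$ does not change $\varphi^a$, so the vectors may be taken integral. Let $Q$ be a common denominator of the coefficients, and repeat terms so that each has coefficient $1/Q$. Pad with $a=\mathbf 1$, which contributes zero, until every $j$ has the same number $R\ge1$ of terms. ∎

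### 6.2 EMULATING COEVOLUTION WITH A STATIC FITNESS FUNCTION

Let $J=\{0,1\}^d$. Any finite strategy set can be embedded in such a set.

**Definition 4** *The first $d$ bits of a string are its **strategy**, and the next bit is its **gate**. The **visible population** is the distribution of the strategy among strings with gate 0. A population is **$\varepsilon$-admissible** if every strategy has share at least $\varepsilon$ and the remaining bits are uniform and independent of the strategy.*

The usual uniform initialization is $\varepsilon$-admissible for $\varepsilon\le2^{-d}$.

For a map $H:\Delta(J)\to\Delta(J)$, let $H_g(p)=(1-g)p+gH(p)$. If $H$ is one generation of a CEA, then $H_g$ is the same CEA replacing only a fraction $g$ of its population at each step.

**Theorem 2** *Fix a selection curve $W$ and $\chi>\chi^*$. Let $H:\Delta(J)\to\Delta(J)$ be Lipschitz, and let $0<\varepsilon<1$. There is $g\in(0,\varepsilon)$ such that, for all large $n$, some injective $f$ on $\{0,1\}^n$ has the following property. In every run of the EA on $f$ with standard bit mutation and an $\varepsilon$-admissible initial population, the visible populations $p_s$ satisfy*

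$$\|p_{s+k}-H_g^k(p_s)\|\le\varepsilon\qquad\text{for all }s\ge0\text{ and }0\le k\le\frac1{\varepsilon g}.$$

*The share of strings with gate 0 stays above a positive constant that depends only on $W$ and $\chi$.*

**Proof** Step 1 defines $f$. Steps 2 and 3 show that the strings with gate 0 survive and play a prescribed zero-sum game, at a speed that may vary. Step 4 shows that this game produces a field $\tilde V$ from Lemma 5, whatever the speed. Step 5 compares the result with $H_g$.

**Step 1: The fitness function.** Let $\Lambda$ be a Lipschitz constant of $H-\mathrm{id}$. Put

$$\zeta=\tfrac16\varepsilon^2e^{-\Lambda/\varepsilon},\qquad\omega=\frac{\zeta}{4|J|},\qquad D=\{p:p_i\ge\omega\text{ for all }i\}.$$

Apply Lemma 5 to $V(p)=(1-\zeta)H(p)+\zeta\mathbf 1/|J|-p$. This gives $Q$, $R$, $a^{jr}$ and $\tilde V$. Write $\varphi^{jr}$ for $\varphi^{a^{jr}}$.

A *type* is a pair $(j,r)$ of a strategy $j\in J$ and a *tag* $r\in\{0,\dots,R\}$. Define a game on types by

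$$C_{(i,0),(j,r)}=a^{jr}_i=-C_{(j,r),(i,0)}\qquad(r\ge1),$$

with all other entries zero. Lemma 3 gives $L$ orders on the types whose sign matrices $\Sigma^1,\dots,\Sigma^L$ sum to $2C$. Extend this list periodically.

Fix $c$ with $e^{-\chi}<c<e^{-\chi^*}$. Then $cW(m^*)<m^*$. We may therefore fix $\bar m\in(0,m^*)$ and a negative power of two $\sigma$ with

$$cW(\bar m)+2\sigma\le\bar m.$$

Three parameters remain, chosen in this order: a small negative power of two $\nu$; a large power of two $K$, with $h=1/K\le\nu^3$; and $n$. Constants, including those in $O(\cdot)$, may depend on everything fixed so far. They do not depend on $\nu$, $K$, $n$, the generation, or the run. We set $g=Qh\nu^2$.

Use Lemma 4 on two disjoint blocks of bits after the gate. The first block determines a *face* $\ell\in\{1,\dots,K\}$, which mutation keeps with probability $c$. The second has $1/\nu$ labels and is redrawn with probability $h\nu$. Of these labels, $R$ stand for the tags $1,\dots,R$, and the rest stand for tag 0. A redrawn tag thus has distribution $\mu=(1-R\nu,\nu,\dots,\nu)$. Both blocks fit because $c>e^{-\chi}$ and $h$ is small.

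Divide the strings into *classes*, ranked from best to worst as follows.

1. The top class contains the strings with gate 1 and face at most $\sigma K$.
2. The strings with gate 0 form one class for each face and type. Smaller faces rank higher. Within face $\ell$, types are ordered by $\Sigma^\ell$.
3. The bottom class contains the other strings with gate 1.

Let $f$ be any injective function consistent with this ranking. Each class is an interval of the ranking, so the class shares before selection determine those after selection.

We usually omit the generation $s$ and mark the next generation with a prime. Let $m$ be the share of the top class. Let $x_\ell$ and $y_\ell$ be the vectors of type shares with gate 0 and face $\ell$, before and after selection. Let $X_\ell$ and $Y_\ell$ be their totals, and put $X=\sum_\ell X_\ell$ and $Y=\sum_\ell Y_\ell$. Tag mutation acts by

$$(Tq)_{jr}=q_{jr}+h\nu\Big(\mu_r\sum_{r'}q_{jr'}-q_{jr}\Big).$$

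The probability that the strategy or gate mutates tends to zero as $n$ grows. For large $n$, therefore,

$$m'\approx cW(m)+(1-c)\sigma(1-Y),\qquad x_\ell'\approx T\Big(cy_\ell+(1-c)h\sum_ky_k\Big), \tag{3}$$

with errors of total norm at most $h^3/2$. Initially $m=\sigma/2$ and $x_\ell=\frac h2\,p_0\otimes\mu$. *The rest of the proof assumes only that (3) and these initial values hold with errors of total norm at most $h^3$.*

**Step 2: The shares of the faces.** We have $m'\le cW(m)+\sigma+h^3$, so $m\le\bar m$ in every generation. Put $\underline X=\min(1/4,\,m^*-\bar m)$. If $X\ge\underline X$, concavity gives

$$Y=W(m+X)-W(m)\ge W(\bar m+\underline X)-W(\bar m)>\underline X,$$

because $W'>1$ below $m^*$. Since $X'\ge Y-h^3$, for small $h$ we have $X,Y\ge\underline X$ in every generation. This proves the last assertion of the theorem. It is the only place where $\chi>\chi^*$ is needed.

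We next show that there are constants $s_0$ and $\gamma<1$ with

$$cW'(m_s)\le\gamma\qquad\text{for }s\ge s_0. \tag{4}$$

Put $c_1=c+(1-c)\sigma$. Choose $c_2\in(c,c_1)$, and let $\gamma=c/c_2$. If $c_2W'(0)\le1$, then (4) is immediate. Otherwise define $\underline m>0$ by $c_2W'(\underline m)=1$. Since $1-Y\ge W(m)$, equation (3) and concavity give

$$m'\ge c_1W(m)-h^3\ge\frac{c_1}{c_2}\min(m,\underline m)-h^3.$$

Initially $m\ge\sigma/4$. For small $h$, it therefore reaches $\underline m$ within a bounded number of generations and never falls below it afterwards. This proves (4).

Call an array $\xi_{s,\ell}$ *regular* if $\xi_{s,\ell}=O(1)$ and $\xi_{s,\ell+1}-\xi_{s,\ell}=O(h)$. Sums and products of regular arrays are regular. So are quotients whose denominators are bounded away from zero.

Let $U_\ell=m+\sum_{k<\ell}X_k$ be the share ranked above face $\ell$. Then $Y_\ell=w_\ell X_\ell$, where

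$$w_\ell=\int_0^1W'(U_\ell+\tau X_\ell)\,d\tau\le W'(m).$$

Put $\hat X_\ell=cY_\ell+(1-c)hY$. Summing (3) over types gives $X'_\ell=\hat X_\ell+O(h^3)$, that is,

$$KX_\ell'=cw_\ell\,KX_\ell+(1-c)Y+O(h^2). \tag{5}$$

The multiplier $cw_\ell$ is always bounded, and it is at most $\gamma$ from generation $s_0$ on. So $KX_\ell$ lies between two positive constants. It follows that $U_\ell$ and $w_\ell$ are regular. Subtracting (5) for adjacent faces gives

$$K(X'_{\ell+1}-X'_\ell)=cw_\ell\,K(X_{\ell+1}-X_\ell)+O(h).$$

By (4) again, $KX_\ell$ is regular. Hence $KY_\ell$ and $K\hat X_\ell$ are regular, and $K\hat X_\ell$ is bounded away from zero. Finally, $\theta_\ell=cY_\ell/\hat X_\ell$ is regular and is at most a constant $\bar\theta<1$.

**Step 3: The hidden game.** Let $q_\ell=x_\ell/X_\ell$ be the distribution of types in face $\ell$. If the types above $\alpha$ in that face have total share $B$, then

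$$y_{\ell\alpha}=W(U_\ell+B+x_{\ell\alpha})-W(U_\ell+B).$$

Expanding this and $Y_\ell$ to second order about $U_\ell$ gives

$$y_{\ell\alpha}-Y_\ell q_{\ell\alpha}=\tfrac12W''(U_\ell)\,x_{\ell\alpha}(2B+x_{\ell\alpha}-X_\ell)+O(h^3).$$

The last bracket equals $-(\Sigma^\ell x_\ell)_\alpha$. Thus $y_\ell=Y_\ell q_\ell+e_\ell$, where

$$e_\ell=\tfrac12|W''(U_\ell)|\,X_\ell^2\;q_\ell\circ\Sigma^\ell q_\ell+O(h^3). \tag{6}$$

Put $\hat q=\sum_k(Y_k/Y)q_k$. Dividing (3) by $X'_\ell$ gives

$$q_\ell'=T\left(\theta_\ell q_\ell+(1-\theta_\ell)\hat q+\frac{ce_\ell+(1-c)h\sum_ke_k}{\hat X_\ell}\right)+O(h^2). \tag{7}$$

The fraction is $O(h)$, and $T=I+O(h)$. Up to $O(h)$, each $q'_\ell$ is therefore $(1-\bar\theta)\hat q$ plus $\bar\theta$ times a point in the convex hull of the $q_k$. So the diameter $\delta$ of $\{q_1,\dots,q_K\}$ satisfies $\delta'\le\bar\theta\delta+O(h)$. It starts at $O(h)$, and hence is always $O(h)$.

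We now average the faces with weights that cancel the exchange between them. Choose probability vectors $v_s$ on the faces, one for each generation, such that

$$v_\ell=\theta_\ell v'_\ell+\frac{Y_\ell}{Y}\sum_k(1-\theta_k)v'_k. \tag{8}$$

Such a sequence exists. The right side maps probability vectors to probability vectors, so we can solve backwards from later and later generations and take a diagonal limit. Iterating (8) gives

$$Kv_{s,\ell}=\sum_{\tau\ge s}\theta_{s,\ell}\cdots\theta_{\tau-1,\ell}\;\frac{KY_{\tau,\ell}}{Y_\tau}\;b_\tau,$$

where $b_\tau\in[0,1]$ does not depend on $\ell$. The term with $\tau=s+i$ is $O(\bar\theta^{\,i})$, and it changes by $O((i+1)\bar\theta^{\,i}h)$ between adjacent faces. Hence $Kv_\ell$ is regular.

Put $\bar q=\sum_\ell v_\ell q_\ell$. This is a distribution on types, and every $q_\ell$ is within $O(h)$ of it. By (7) and (8),

$$\bar q'=T\Big(\bar q+\sum_\ell\rho_\ell e_\ell\Big)+O(h^2),\qquad\rho_\ell=\frac{cv'_\ell}{\hat X_\ell}+(1-c)\sum_k\frac{hv'_k}{\hat X_k}.$$

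The array $\rho_\ell$ is regular, and its second term is bounded away from zero. So $\xi_\ell=\frac12\rho_\ell|W''(U_\ell)|(KX_\ell)^2$ is regular, and (6) gives

$$\sum_\ell\rho_\ell e_\ell=h^2\,\bar q\circ\Big(\sum_\ell\xi_\ell\Sigma^\ell\Big)\bar q+O(h^2).$$

Split the faces into consecutive groups of $L$, with fewer than $L$ left over. In each group the sign matrices sum to $2C$, and $\xi_\ell$ varies by $O(h)$. Hence

$$\sum_\ell\xi_\ell\Sigma^\ell=\frac2L\Big(\sum_\ell\xi_\ell\Big)C+O(1).$$

With $\kappa=\frac{2h}L\sum_\ell\xi_\ell$, we obtain

$$\bar q'=T\bar q+h\kappa\;\bar q\circ C\bar q+O(h^2). \tag{9}$$

The speed $\kappa$ may vary with the generation, but it lies between two positive constants. For the lower bound, recall that every face has share at least a constant times $h$. For $K/3\le\ell\le2K/3$, the point $U_\ell$ therefore lies in a fixed compact subinterval of $(0,1)$, on which $|W''|$ is bounded away from zero.

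**Step 4: Eliminating the tags.** Write $u_j=\bar q_{j0}$ and $z_{jr}=\bar q_{jr}$ for $r\ge1$, and put $Z=\sum_{j,r}z_{jr}$. Equation (9) reads

$$z'_{jr}-z_{jr}=-h\kappa z_{jr}\langle a^{jr},u\rangle+h\nu^2u_j+O(h\nu Z+h^2),$$

$$u'-u=h\kappa\sum_{j,r}z_{jr}\,a^{jr}\circ u-Rh\nu^2u+O(h\nu Z+h^2).$$

We have $\langle a^{jr},u\rangle\ge1-Z$, and initially $Z=O(\nu)$. For small $\nu$, and as long as $Z\le1/2$, it follows that $Z'\le(1-\kappa_0h)Z+O(h\nu^2)$ for a constant $\kappa_0>0$. By induction,

$$Z_s=O\big(\nu(1-\kappa_0h)^s+\nu^2\big)\qquad\text{for all }s. \tag{10}$$

Now credit the share of each tagged type to the untagged types that are displacing it:

$$\tilde p=u+\sum_{j,r}z_{jr}\,\varphi^{jr}(u).$$

Both $\tilde p$ and $u$ are within $O(\nu)$ of the visible population $p$. We have

$$\tilde p'-\tilde p=(u'-u)+\sum_{j,r}(z'_{jr}-z_{jr})\varphi^{jr}(u)+\sum_{j,r}z'_{jr}\big(\varphi^{jr}(u')-\varphi^{jr}(u)\big).$$

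The terms containing $\kappa$ in the first two parts cancel exactly, because $\langle a^{jr},u\rangle\varphi^{jr}(u)=a^{jr}\circ u$. The maps $\varphi^{jr}$ are Lipschitz on nonnegative vectors of total at least $1/2$, so the last part is $O(\nu(hZ+h\nu^2))$. Therefore

$$\tilde p'-\tilde p=h\nu^2\Big(\sum_{j,r}u_j\varphi^{jr}(u)-Ru\Big)+O(h\nu Z+h\nu^3)=g\tilde V(p)+O(h\nu Z+h\nu^3).$$

Summing over generations and using (10), we find for all $s,k\ge0$ that

$$\Big\|p_{s+k}-p_s-g\sum_{\tau=s}^{s+k-1}\tilde V(p_\tau)\Big\|=O(\nu)(1+gk). \tag{11}$$

**Step 5: Comparison with $H_g$.** We first show that the visible population stays in $D$. Suppose it first leaves $D$ in generation $s+k$, with coordinate $i$ below $\omega$. Choose $s$ to be the last earlier generation with $p_{s,i}\ge2\omega$; one exists by admissibility. In every generation strictly between these two,

$$\tilde V_i\ge V_i-\omega\ge4\omega-2\omega-\omega=\omega.$$

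By (11),

$$p_{s+k,i}-p_{s,i}\ge(\omega-O(\nu))gk-O(\nu).$$

For small $\nu$ this exceeds $-\omega$, which is a contradiction.

On $D$ we have $\|\tilde V-(H-\mathrm{id})\|\le3\zeta$. Fix $s$ and put $E_k=\|p_{s+k}-H_g^k(p_s)\|$. For $gk\le1/\varepsilon$, equation (11) gives

$$E_k\le\frac{3\zeta}\varepsilon+O(\nu)+g\Lambda\sum_{i<k}E_i.$$

The discrete Gronwall inequality gives $E_k\le(3\zeta/\varepsilon+O(\nu))e^{\Lambda/\varepsilon}=\varepsilon/2+O(\nu)$. For small $\nu$ this is at most $\varepsilon$, and $g<\varepsilon$. ∎

## 7 CONSEQUENCES

### 7.1 THE THRESHOLD IS SHARP

The map $H_g$ is Euler's scheme for the flow $\dot p=H(p)-p$. So, by taking $\varepsilon$ small in Theorem 2, we can make the visible population follow this flow from every generation onward, for any prescribed time and within any prescribed error.

**Theorem 3** *Fix a selection curve $W$ and $\chi>0$, and use standard bit mutation. The following hold for all large $n$.*

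*(a) If $\chi<\chi^*$, then for every objective measure with a unique maximum, all runs converge to one population and a progress measure exists.*

*(b) If $\chi>\chi^*$, there is an injective objective measure for which no progress measure exists. Runs from the uniform population, and from all populations sufficiently near it, do not converge.*

*(c) If the maximum may be tied, then for every $\chi>0$ there is an objective measure with the two failures in (b).*

**Proof** (a) For large $n$ we have $(1-\chi/n)^n>e^{-\chi^*}$. Apply Lemma 1(a) and Theorem 1.

(b) Take $d=2$, and let $b\in[0,1]^2$ be the frequencies of ones in the two visible bits. Use polar coordinates $(r,\vartheta)$ about $(3/8,1/2)$, with $\vartheta$ measured in full turns. The circle $r=1/8$ passes through $(1/2,1/2)$ at angle zero.

Let $F$ be a Lipschitz field that equals $\dot r=1/8-r$, $\dot\vartheta=1$ near the circle and vanishes for $r\ge1/4$. For large $P$, the point $b+F(b)/P$ lies in the unit square. Let $H(p)$ be the product distribution with these bit frequencies. The flow of $H$ then satisfies $\dot b=F(b)/P$.

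Apply Theorem 2 so that, from every generation, $b_s$ follows this flow for time $3P$ within a small error $\delta$. One revolution of the flow divides the distance to the circle by $e$. By induction over revolutions, $b_s$ stays within $O(\delta)$ of the circle and goes around it forever, once in about $P/g$ generations. The same holds for nearby initial populations, because Step 1 allows an initial error.

In particular, no limit point of the run is a fixed point. Otherwise, by continuity, the run would contain arbitrarily long stretches in which $b_s$ is almost constant.

If a progress measure $\Phi$ existed, its values along the run would increase to a limit. Every limit point $y$ would then satisfy $\Phi(\mathcal G(y))=\Phi(y)$, and so would be fixed. Limit points exist by compactness, which gives a contradiction.

(c) We modify the proof of Theorem 2. Delete the gate, so that every string is visible. Take any $c\in(e^{-\chi},1)$ and $\sigma=1/4$. Give all strings with face at most $K/4$ the same maximal fitness. Treat them as one face, numbered 0, whose redraw probability is $1/4$ in place of $h$. Let $m$ be its share.

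Now $X=Y=1$, so no upper bound on $m$ is needed. We still have

$$m'\ge cW(m)+\tfrac14(1-c)-h^3\ge c_1W(m)-h^3,$$

so (4) holds. Face 0 has $e_0=0$, since its types are tied. Its value of $\theta_0$ is bounded away from 1, and $\hat X_0$ is bounded away from zero. Steps 2 and 3 therefore apply with regularity asserted only for the faces $\ell>K/4$. Steps 4 and 5, and the argument for (b), are unchanged. ∎

### 7.2 GENERATIONAL COEVOLUTION AND CHAOS

The CEAs of Luke and Wiegand replace the whole population at once, and their maps can jump where the ranking changes. Such a map is continuous on the closed set where any two distinct rows of the payoff matrix have utilities at least a fixed distance apart. The next theorem therefore covers these algorithms away from ties, for every payoff matrix and every continuous variation operator.

**Theorem 4** *Fix a selection curve $W$ and $\chi>\chi^*$, and use standard bit mutation. Let $B\subseteq\Delta(J)$ be closed, let $G:B\to\Delta(J)$ be continuous, and let $0<\varepsilon<1/10$. Take the gate to be bit $2d+3$. For all large $n$ there is an injective $f$ with the following property. Every $\varepsilon$-admissible run can be divided into consecutive finite epochs $k=0,1,\dots$, with associated points $u^k\in\Delta(J)$, so that:*

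1. *$\|u^0-p_0\|\le\varepsilon$, and $\|u^{k+1}-G(u^k)\|\le\varepsilon$ whenever $u^k\in B$;*
2. *the visible population is within $\varepsilon$ of $u^k$ for all but a fraction $\varepsilon$ of epoch $k$;*
3. *each $u^k$ depends continuously on $p_0$.*

**Proof** Extend $G$ to a continuous self-map of $\Delta(J)$, using Tietze's theorem and projection onto the simplex. Replace it by a Lipschitz self-map within $\varepsilon/4$ of it.

We apply Theorem 2 to the first $2d+2$ bits. Let $u$ and $v$ be the distributions of the first two blocks of $d$ bits. Let $b$ be the clock from Theorem 3(b), carried by the last two bits. Let $H$ return the product distribution specified by

$$u+\beta_2(b)(v-u),\qquad v+\beta_1(b)(G(u)-v),\qquad b+F(b)/P.$$

Here $\beta_1$ and $\beta_2$ are Lipschitz functions with values in $[0,1]$. Near the circle they depend only on the angle, have positive integrals, and are supported in the angular windows $[1/4,1/2]$ and $[1-\varepsilon/2,1-\varepsilon/4]$ respectively.

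Consider the flow of $H$ near the circle. In the first window $u$ is constant, and $v-G(u)$ is multiplied by $\exp(-P\int\beta_1\,d\vartheta)$. In the second window $v$ is constant, and $u-v$ is multiplied by $\exp(-P\int\beta_2\,d\vartheta)$. For large $P$, each revolution therefore replaces $u$ by a point within $\varepsilon/4$ of $G(u)$, whatever the initial $v$. Outside the second window $u$ does not move.

Make the run follow this flow, from every generation, for time $3P$ within error $\delta$. As before, the clock stays within $O(\delta)$ of the circle. Let $\vartheta_s\in\mathbb R$ be its accumulated angle, with $\vartheta_0=0$. Begin epoch $k$ at the first $s$ with $\vartheta_s\ge k$. Let $u^k$ be the average of the $u_s$ with weights $\max(0,\varepsilon/8-|\vartheta_s-k|)$.

For small $\delta$ these weights are not all zero. They are confined to a range of generations that is bounded independently of $p_0$. Each $u_s$ and $\vartheta_s$ is continuous in $p_0$, which proves the third claim. The generations with positive weight lie outside the second window, so $u^k$ is within $O(\delta)$ of the value of $u$ at the start of epoch $k$. The first two claims now follow from the behavior of the flow when $\delta$ is small enough. ∎

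Small errors can turn a chaotic orbit into a periodic one, so chaos needs a separate argument.

**Corollary 1** *For $\chi>\chi^*$ and large $n$, there is an injective objective measure with the following property. For every infinite sequence of the words "low" and "high", some admissible run has a visible frequency of ones in its first bit that is at most $0.45$ in the low epochs and at least $0.55$ in the high epochs, during at least 95% of each epoch.*

**Proof** Take $d=1$ and $\varepsilon=1/20$, and identify $B=\Delta(J)$ with $[0,1]$. Let $G$ map each of $[0.2,0.4]$ and $[0.6,0.8]$ onto $[0,1]$. Let $I_k$ be the one of these two intervals prescribed for epoch $k$.

The range of $u^0$ contains $[0.2,0.8]$, so $u^0$ maps some compact interval of initial values onto $I_0$. Suppose that $u^k$ maps a compact interval onto $I_k$. On that interval $u^{k+1}$ takes a value at most $\varepsilon$ and a value at least $1-\varepsilon$. By continuity it maps a compact subinterval onto $I_{k+1}$. Any point in all of these nested intervals gives the required run. ∎

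### 7.3 FINITE POPULATIONS

With $N$ individuals, each offspring is drawn independently from $\mathcal G(x)$, where $x$ is the current empirical distribution. Below the threshold, a large population with an established champion quickly forgets its past. Above it, cycling can last exponentially long.

**Theorem 5** *(a) Assume the hypotheses of Theorem 1, and take $\tilde m,\beta,\gamma$ from its proof. Two runs of size $N$ that start with champion share at least $\tilde m$ can be coupled to agree from generation $k$ on, with probability at least*

$$1-N\gamma^k-2k\exp\big(-2(\beta-1)^2\tilde m^2N\big).$$

*(b) For the functions in Theorem 3(b), there are $\alpha>0$ and $N_0$, independent of $n$, with the following property. For $N\ge N_0$, a run started from $N$ independent uniform strings circles as in that proof for $e^{\alpha N}$ generations, with probability at least $1-e^{-\alpha N}$.*

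**Proof** (a) Draw each pair of offspring independently from a maximal coupling of the two offspring distributions. While both champion shares are at least $\tilde m$, Lemma 2 shows that the expected total variation distance between the populations shrinks by a factor $\gamma$. Distinct populations are at distance at least $1/N$, so Markov's inequality gives the term $N\gamma^k$. During this time each offspring is the champion with probability at least $\beta\tilde m$. Hoeffding's inequality and a union bound give the last term.

(b) The number of classes and the value of $h$ do not depend on $n$. By Hoeffding's inequality, for some $\alpha>0$ and all large $N$, sampling moves the class shares by more than $h^3/2$ with probability at most $e^{-3\alpha N}$ in any one generation. With the stated probability, the initial conditions and (3) therefore hold within $h^3$ for $e^{\alpha N}$ generations. Continue the sequence after that time by applying $\mathcal G$. The proof of Theorem 2 applies to the resulting sequence, and hence so does the proof of circling. ∎

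## 8 CONCLUSIONS AND FUTURE WORK

For infinite populations of long strings, with smooth strictly concave rank-based selection and standard bit mutation, we have located the mutation rate at which an objective measure with a unique optimum stops guaranteeing progress. Below that rate, a champion is enough, even in an intransitive game. Above it, a perfectly transitive game can contain an approximate copy of any continuous coevolutionary dynamics. Cycling in a single population is therefore not in itself evidence of intransitivity, or even of subjective fitness.

The negative results are worst-case statements. The fitness functions are designed for the purpose, the emulation is slow, and we have not estimated how large $n$ must be. The positive results do not bound the time that a finite population needs to discover the champion.

We leave three questions open. The first is what happens at $\chi=\chi^*$. The second is whether there is a similar dichotomy for truncation selection, whose curve is neither smooth nor strictly concave. The third is how crossover moves the threshold.
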